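# Discarding constraints in randomized convex programs: a short proof through linear dependence

Claude

*Autonomous unpublished manuscript*

***Abstract*— A designer who samples the constraints of a robust convex program can improve the cost by discarding some of the samples. Campi and Garatti bounded the resulting loss of robustness, for independent and identically distributed samples and for any removal algorithm. The proofs of their bound known to us rest on the theorems of Helly or Radon, usually through the theory of support constraints. This note gives a self-contained proof in two short steps, with the same constants. The first step uses only convexity and the fact that more than $d$ vectors in $\mathbb R^d$ are linearly dependent. The second is the classical union bound of sample compression. Ties between optimal points are broken lexicographically, and only the program actually solved needs to have a solution. Under the same assumptions, the first step also leads in a few lines to a sample size proportional to the inverse of the violation level.**

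## I. INTRODUCTION

Randomization makes robust design tractable, and the removal of sampled constraints makes it less conservative. For convex problems, the main theorem of [1] says how much robustness survives the two operations. The purpose of this note is to prove that theorem from first principles, with as little machinery as possible.

### A. Robust programs

Consider the program

$$
\mathrm{RP}:\quad \min_{\alpha\in\mathbb R^d} c^T\alpha\quad\text{subject to: } f_\delta(\alpha)\le 0,\ \ \forall\delta\in\Delta, \tag{1}
$$

where every $f_\delta$ is convex and the uncertainty set $\Delta$ carries a probability $\Pr$. The *violation probability* of a design $\alpha$ is

$$
V(\alpha)=\Pr\{\delta\in\Delta: f_\delta(\alpha)>0\}.
$$

### B. Randomized approach

Let $\delta^{(1)},\dots,\delta^{(N)}$ be drawn independently according to $\Pr$. The randomized approach of [2], [3] enforces only the corresponding $N$ constraints. In [1], the user may also inspect the sample and discard any $k$ of them. Theorem 1 of [1], restated below, bounds the violation probability of the resulting solution. Its proof is deferred there to another publication; see also [4] for discarded observations in interval prediction.

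The simplest proof of this bound that we know in the literature is in Margellos, Prandini and Lygeros [5]. Traced to its foundations, it has four stages:

1. Helly's theorem, ordinarily derived by induction from Radon's lemma [6];
2. the deduction that a convex program has at most $d$ support constraints, that is, constraints whose individual removal improves the cost [2, Theorem 2];
3. the passage from support constraints to $d$ constraints that reproduce the solution, assuming that the sampled programs have unique solutions [5, Proposition 3];
4. a union bound over the sets of $d$ constraints [5, Theorem 4], which is the sample compression argument of Littlestone and Warmuth, see [7].

We keep the fourth stage and replace the first three by a single linear relation among directions of improvement. This is where the simplification lies. Splitting such a relation according to the signs of its coefficients is Radon's idea; Remark 2 gives further credits.

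## II. VIOLATION RESULTS

Write $C_i=\{\alpha: f_{\delta^{(i)}}(\alpha)\le0\}$, a convex set. A removal algorithm $\mathscr A$ is any rule that selects from the sample a set $J\subseteq\{1,\dots,N\}$ of $N-k$ indexes to be retained. It leads to the program

$$
\mathrm{RP}^{\mathscr A}_{N,k}:\quad \min_{\alpha\in\mathbb R^d} c^T\alpha\quad\text{subject to: } \alpha\in C_i,\ \ i\in J. \tag{2}
$$

Say that $\alpha$ is *better* than $\alpha'$, written $\alpha\prec\alpha'$, if it has lower cost, or has the same cost and comes first lexicographically. This total order is invariant under translations, and a nonempty positive combination of vectors $v\prec0$ is again $\prec0$.

For a set of indexes $I$, let $\alpha_I^*$ be the best point of $\bigcap_{i\in I}C_i$, when there is one. The *solution* of (2) is $\alpha^*_{N,k}=\alpha_J^*$. If the minimizer is unique, as assumed in [1], then this is that minimizer. As is customary in the subject, measurability of the sets and maps involved is assumed throughout.

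**Theorem 1** ([1, Theorem 1]): Let the constraints be convex and the samples independent with law $\Pr$. Let $\gamma,\beta\in(0,1)$, and suppose that $N-k>d$ and

$$
\binom Nd\sum_{i=0}^{k}\binom{N-d}{i}\gamma^i(1-\gamma)^{N-d-i}\le\beta. \tag{3}
$$

Then, for every removal algorithm $\mathscr A$, the event

$$
\alpha^*_{N,k}\text{ exists and }V(\alpha^*_{N,k})>\gamma \tag{4}
$$

has probability at most $\beta$. In particular, if (2) has a solution almost surely, then $V(\alpha^*_{N,k})\le\gamma$ with probability at least $1-\beta$.

*Proof:*

**Step 1: if $\alpha^*=\alpha^*_J$ exists, then $\alpha^*=\alpha_I^*$ for some $I\subseteq J$ with $|I|=d$.**

Take a smallest $I\subseteq J$ such that $|I|\ge d$ and $\alpha_I^*=\alpha^*$, and suppose that $|I|>d$. For each $i\in I$, the point $\alpha^*$ satisfies the constraints in $I\setminus\{i\}$ but, by minimality, is not the best point that does. Hence there is a vector $v_i\prec0$ with

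$$
\alpha^*+v_i\in C_j\qquad\text{for all } j\in I\setminus\{i\}.
$$

There are more than $d$ vectors $v_i$, so they are linearly dependent. Separating the coefficients of a nontrivial relation by sign gives

$$
v:=\sum_{i\in P}\lambda_iv_i=\sum_{i\in Q}\lambda_iv_i, \tag{5}
$$

where $P,Q\subseteq I$ are disjoint, $P\neq\emptyset$, and the $\lambda_i$ are positive and scaled to have total sum $1$. The first sum shows that $v\prec0$.

Each $j\in I$ is absent from at least one of the two sums. That sum expresses $\alpha^*+v$ as a convex combination of $\alpha^*$ and of points $\alpha^*+v_i$ with $i\ne j$, all of which lie in $C_j$. Thus $\alpha^*+v$ satisfies every constraint in $I$ and is better than $\alpha^*=\alpha^*_I$, a contradiction.

**Step 2: the union bound.**

For a fixed set $I\subseteq\{1,\dots,N\}$ of $d$ indexes, let $E_I$ be the event that $\alpha_I^*$ exists, has $V(\alpha_I^*)>\gamma$, and violates at most $k$ of the other $N-d$ sampled constraints.

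Condition on the samples indexed by $I$. They determine $\alpha_I^*$, if it exists, and this point violates each of the other constraints independently with probability $V(\alpha_I^*)$. The probability that a binomial variable is at most $k$ is nonincreasing in its success probability, so

$$
{\Pr}^N(E_I)\le\sum_{i=0}^{k}\binom{N-d}{i}\gamma^i(1-\gamma)^{N-d-i}.
$$

Among the sampled constraints, $\alpha^*_{N,k}$ can violate only the $k$ discarded ones. By Step 1, the event (4) is therefore contained in the union of the $\binom Nd$ events $E_I$, and (3) completes the proof. ∎

*Remark 1:* The proof does not require the subprograms to have solutions. Step 1 needs only *some* better point after a deletion, and $E_I$ simply does not occur if $\alpha_I^*$ fails to exist. Feasible sets may have empty interior, the program may be degenerate, and the discarded constraints need not be violated by the solution.

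*Remark 2:* The conclusion of Step 1 is known. It can also be reached by applying Helly's theorem to the constraints together with the set of better points, see [8], [9], and Radon's lemma has been used to count support constraints in [10]. Lexicographic tie-breaking is standard. The economy here comes from applying the sign splitting directly at the solution. Since $\alpha^*$ belongs to every retained constraint set, it absorbs whatever weight is missing from either side of (5). The two sides therefore need not have equal weight, and any linear relation gives the contradiction at once.

### A. Comparison with later bounds

As $\gamma\to0$ with $d,k,\beta$ fixed, condition (3) calls for a sample size of order $\gamma^{-1}\ln\gamma^{-1}$. The logarithm was removed in [11], [12], for algorithms whose solution violates the discarded constraints. Those results rest on the exact analysis of the case $k=0$ that originates in [13]; see [14] for recent sharp bounds. If the order of the sample size is all that is wanted, Step 1 suffices.

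**Theorem 2:** Let the constraints be convex and the samples independent with law $\Pr$. Let $\gamma,\beta\in(0,1)$ and $N-k>d$. For every removal algorithm and all $p,s>0$ with $p+s<1$, the event (4) has probability at most

$$
p^{-d}s^{-k}\bigl(1-\gamma(1-p-s)\bigr)^N. \tag{6}
$$

In particular, its probability is at most $\beta$ if

$$
N\ge\frac2\gamma\Bigl((d+k)\ln4+\ln\frac1\beta\Bigr). \tag{7}
$$

*Proof:* Label each index *design*, *ignored* or *test*, with probabilities $p$, $s$ and $1-p-s$, independently of the other labels and of the sample. Let $D$ and $T$ be the sets of design and test indexes. Let $F$ be the event that $\alpha_D^*$ exists, has $V(\alpha_D^*)>\gamma$, and satisfies all the test constraints. Conditioning on the labels and on the design samples shows that $F$ has probability at most

$$
\mathbb E\,(1-\gamma)^{|T|}=\bigl(1-\gamma(1-p-s)\bigr)^N.
$$

Now fix a sample for which (4) holds, and take $I$ from Step 1. With probability $p^ds^k$, the $d$ indexes in $I$ are labeled *design* and the $k$ discarded indexes are labeled *ignored*. In that case $I\subseteq D\subseteq J$, so that $\alpha_D^*=\alpha^*_{N,k}$. Also $T\subseteq J$, so that $F$ occurs.

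Hence the probability of $F$ is at least $p^ds^k$ times that of (4), which proves (6). For (7), take $p=s=1/4$ and use $1-\gamma/2\le e^{-\gamma/2}$. ∎

*Remark 3:* A random subsample that contains the determining constraints and avoids the violated ones is the device of Clarkson and Shor [15]. Testing a solution on the samples left out of such a subsample is familiar from stable compression schemes [16], [17]. For $k=0$, a closely related bound appears in [18] and in [14, eq. (17)]. Theorem 2 is included for the brevity of its proof, and no numerical improvement over the binomial bounds of [11], [12] is claimed.

## III. A NUMERICAL EXAMPLE

For a real uncertain parameter $\delta$, consider

$$
\min_{\alpha\in\mathbb R^2}\alpha_2\quad\text{subject to: }|\delta-\alpha_1|\le\alpha_2,\ \ \forall\delta\in\Delta .
$$

The solution of (2) gives the center and the half-width of the shortest interval that covers the retained samples. The set $I$ of Step 1 consists of the index of a smallest retained sample and that of a largest one. If both extreme values are repeated, the program has no support constraints at all, and the proof applies unchanged.

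Take $k=10$, $\gamma=0.01$ and $\beta=10^{-9}$. For these values and $d=2$, Table I of [1] lists $N=6398$. With $p=1/25$, $s=1/5$ and $N=5700$, the bound (6) is

$$
5^{14}(1-0.0076)^{5700}\le 5^{14}e^{-43.32}<10^{-9}.
$$

Thus $5700$ samples suffice, whichever ten are discarded.
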